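\documentclass[11pt,a4paper]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}

\title[Repeated splitting in HDLSS PCA]{Repeated Sample Splitting in HDLSS Principal Component Analysis:\\
Exact Limits for Cross-Data Singular Values under Gaussian Factors}
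\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
The cross-data-matrix method estimates a spike from the singular values of the inner products between two halves of a sample. We determine what is gained by repeating the split. The model has Gaussian factors, one spike $\lambda$, and a known bulk with Frobenius norm $q_0$ and largest eigenvalue $b_0$, where $n\to\infty$ and $n^3b_0^2/q_0^2\to0$. The splits are independent, uniform, and balanced. Put $\theta=\lim\lambda\sqrt n/q_0$. For every fixed number $B$ of splits, no function of all their singular values can consistently detect or estimate the spike when $\theta<\sqrt2$, which is the threshold of a single split. If $B\to\infty$, however slowly, the threshold falls to $1$. We also find the exact limiting testing error for every fixed $B$. The proof rests on a dimension-free bound on the $\chi^2$-information between the singular values of a square Gaussian matrix and all its entries outside a corner of proportional size.
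\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}
In high-dimension, low-sample-size (HDLSS) data, the eigenvalues of the sample covariance are inflated by noise. The noise-reduction methodology of \citet{YataAoshima2012} estimates this inflation and subtracts it. The cross-data-matrix methodology (CDM) of \citet{YataAoshima2010} avoids it by taking the singular values of the inner products between two halves of the sample; see also \citet{WangHuang2022}. \citet{Nakayama2026} bounds the error of both methods under independent sub-Gaussian factors and lists repeated-split CDM, with its dependence between splits, as an open problem. We ask how far repetition can improve CDM.

The natural scale for a weak spike $\lambda$ is $\theta=\lambda\sqrt n/q_0$, where $q_0$ is the Frobenius norm of the bulk. For an isotropic bulk, the largest eigenvalue of the full sample separates at $\theta=1$ \citep{BaikEtAl2005,BloemendalEtAl2016}. One balanced split requires $\theta\ge\sqrt2$, which doubles the necessary sample size. Since $B$ random splits cover a fraction $1-2^{-B}$ of all pairs of observations, one might expect a few repetitions to remove most of this cost.

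For one spiked matrix, the limits of detection are known \citep{OnatskiEtAl2013,PerryEtAl2018,ElAlaouiJordan2018}, and cycle statistics attain them \citep{BanerjeeMa2022}. For several overlapping submatrices, \citet{Borodin2014} and \citet{DumitriuPaquette2018} prove joint central limit theorems for linear spectral statistics. Neither group of results limits what an arbitrary function of several dependent spectra can do. Contiguity of each marginal law does not give contiguity of the joint law, and a second-moment calculation for the matrices themselves would count their singular vectors as observed.

We show that a fixed number of repetitions does not move the threshold at all. Each split contains a block of inner products that no other split uses. Although this block may hold a very small fraction of the entries, it is enough to erase the dependence between the spectra, apart from that carried by their low-order traces.

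\subsection{Contributions}
The statistical results assume Gaussian factors, one spike, a known bulk, $n\to\infty$ with $n^3b_0^2/q_0^2\to0$, and independent uniform balanced splits (Assumption~\ref{ass:model}). They concern procedures that use the splits and their singular values.
\begin{enumerate}
\item For fixed $B$ and $\theta<\sqrt2$, the smallest sum of the two error probabilities in testing for the spike converges to $2\Phi(-\sqrt{v_B}/2)>0$, where $\Phi$ is the standard normal distribution function and
\[
v_B=\sum_{k\ge1}\frac{\theta^{4k}}{4k}\,\frac{B}{B-1+2^{2k-1}} .
\]
The laws for different $\theta<\sqrt2$ are mutually contiguous (Theorem~\ref{thm:main}).
\item Consistent detection is possible exactly when $\theta\ge\sqrt2$, or when $\theta\ge1$ and the number of splits tends to infinity. With a diverging number of splits, an explicit estimator is consistent for every $\theta>1$ (Corollaries~\ref{cor:threshold} and~\ref{cor:estimation}).
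\item For $1<\theta<\sqrt2$, a small limiting error $\delta$ requires, and is attained by, a number of splits of order $\{\log(1/\delta)\log\log(1/\delta)\}^{1/(2\log_2\theta)}$ (Corollary~\ref{cor:number}).
\item For a large $N\times N$ standard Gaussian matrix, the $\chi^2$-information between the singular values and all entries outside an $\eps N\times\eps N$ corner is bounded in terms of $\eps$ alone (Theorem~\ref{thm:corner} and Corollary~\ref{cor:corner}).
\end{enumerate}
To our knowledge, the results for $B\ge2$ and the corner bound are new. The strategy of showing that short cycles exhaust a likelihood ratio comes from small subgraph conditioning \citep{Janson1995}. The corner bound is what makes it available for dependent spectra.

\section{Model, regime, and notation}\label{sec:setup}
\subsection{Repeated cross-data matrices}
We use the one-spike Gaussian case of the factor model of \citet{Nakayama2026}:
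\begin{equation}
x_j=\sqrt\lambda\,z_jh+H_0\Lambda_0^{1/2}z_{0,j}\in\R^d,\qquad j=1,\ldots,n.
\end{equation}
Here $[h,H_0]$ is orthogonal, $\lambda\ge0$, $\Lambda_0$ is diagonal and nonnegative, and all factors are independent standard normal variables. Put $q_0=\norm{\Lambda_0}_{\mathrm F}$, $b_0=\norm{\Lambda_0}_{\mathrm{op}}$, and $z=(z_1,\ldots,z_n)^\top$.

Let $n$ be even and $N=n/2-1$. A split is a set $A\subset\{1,\ldots,n\}$ of size $n/2$. Let $X_A$ hold the observations in $A$ as columns, and let the columns of $O_A$ be an orthonormal basis of the vectors in $\R^A$ with sum zero. For splits $A_1,A_2,\ldots$, define
\begin{equation}\label{eq:T}
T_b=q_0^{-1}O_{A_b}^\top X_{A_b}^\top X_{A_b^c}O_{A_b^c}\in\R^{N\times N}.
\end{equation}
The vector $\sigma_b$ of singular values of $T_b$ consists of the CDM singular values for split $b$, multiplied by $N/q_0$. The statistician observes $(A_b,\sigma_b)_{b\le B}$.

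\subsection{The regime}
\begin{assumption}\label{ass:model}
The bulk $\Lambda_0=\Lambda_0(n)$ is known, $n\to\infty$, and $n^3b_0^2/q_0^2\to0$. The splits are uniformly distributed and independent of one another and of the data.
\end{assumption}
For an isotropic bulk the growth condition is $d/n^3\to\infty$. The phrase ``under $\theta$'' refers to any sequence of spikes with $\theta_n=\lambda\sqrt n/q_0\to\theta$. Thus $\theta=0$ includes the absence of a spike.

The first $B$ splits divide the observations into $2^B$ cells. By Hoeffding's inequality and the Borel--Cantelli lemma, almost surely,
\begin{equation}\label{eq:cells}
\text{for every fixed $B$, each cell has $(2^{-B}+o(1))n$ elements.}
\end{equation}
Unless stated otherwise, the proofs condition on splits with this property.

\subsection{Notation table}
Table~\ref{tab:notation} lists the remaining symbols.
\begin{table}[ht]
\centering\small
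\caption{Additional notation.}\label{tab:notation}
\begin{tabular}{@{}ll@{}}
\toprule
Symbol & Meaning\\
\midrule
$\Xi,\ \nu_N$ & real standard Gaussian $N\times N$ matrix; law of its singular values\\
$\alpha,\beta,\mu,\kappa$ & partitions; $\abs\mu$ is the size and $\mu'$ the conjugate\\
$(i,j)\in\mu$ & a box of $\mu$, that is, $1\le j\le\mu_i$\\
$\Delta_i$ & leading principal minor of order $i$\\
$\preceq$ & positive semidefinite order\\
$\norm{\cdot}_1$ & total mass of the absolute value of a signed measure\\
\bottomrule
\end{tabular}
\end{table}

\section{Gaussian and algebraic tools}\label{sec:tools}
\begin{lemma}[Gaussian approximation]\label{lem:gauss}
Let $W$ be symmetric, independent of $z$, with independent standard normal entries above the diagonal. The off-diagonal entries of $q_0^{-1}(x_i^\top x_j)_{i,j}$ are within total variation distance $Cn^{3/2}b_0/q_0$ of those of
\begin{equation}\label{eq:gauss}
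W+\theta_nn^{-1/2}zz^\top ,
\end{equation}
where $C$ is an absolute constant.
\end{lemma}
\begin{proof}
It suffices to treat $\lambda=0$. Put $\Omega=q_0^{-2}(z_{0,i}^\top\Lambda_0^2z_{0,j})_{i,j}$, so that $\E\norm{\Omega-I}_{\mathrm F}^2\le n(n+1)b_0^2/q_0^2=:\zeta$. Given the first $j-1$ observations, the vector $(x_i^\top x_j/q_0)_{i<j}$ is $N(0,\Omega_j)$, where $\Omega_j$ is the leading block of $\Omega$ of order $j-1$. Replace this vector by an independent standard normal vector whenever $\norm{\Omega_j-I}_{\mathrm F}>1/2$. Some replacement occurs with probability at most $4\zeta$. By the chain rule, convexity, and $x-\log(1+x)\le x^2$ for $\abs x\le1/2$, the modified array has relative entropy at most $n\zeta/2$ with respect to the standard normal law. Apply Pinsker's inequality.
\end{proof}
This is the entropy argument of \citet{BubeckGanguly2018} and \citet{EldanMikulincer2020}. Since \eqref{eq:T} uses only off-diagonal entries, we work in the model \eqref{eq:gauss} from now on. Given $z$, each $T_b$ is then a standard Gaussian matrix plus a matrix of rank at most one and norm $t_b$, where
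\begin{equation}\label{eq:tb}
t_b=\theta_nn^{-1/2}\norm{O_{A_b}^\top z_{A_b}}\,\norm{O_{A_b^c}^\top z_{A_b^c}},
\qquad t_b^2/N\xrightarrow{p}\theta^2/2 .
\end{equation}

Give the space $\cP(\C^{k\times l})$ of polynomials the Fock inner product $\langle f,g\rangle=\E f(Z)\overline{g(Z)}$, with $Z$ standard complex Gaussian. Monomials are orthogonal, unitary substitutions act unitarily, and substitution of an orthogonal projection acts as an orthogonal projection. Define the Wick map by $(\cW f)(T)=\E f(T+\mathrm i\,\Xi')$, where $\Xi'$ is a real standard Gaussian matrix of the same size as $T$.

\begin{lemma}[Wick map]\label{lem:wick}
The map $\cW$ is an isometry into $L^2$ of the real standard Gaussian law, with dense range. It preserves the top-degree part of a polynomial and commutes with translations and real orthogonal substitutions. Integrating out some entries in $\cW f$ corresponds to setting those variables to zero in $f$. If $f$ is homogeneous of degree $j$ with a coefficient tensor of Euclidean norm $\tau$, then $\norm f\le\sqrt{j!}\,\tau$. On polynomials of bounded degree, each Gaussian $L^s$ norm, $s<\infty$, is at most a dimension-free multiple of the $L^2$ norm.
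\end{lemma}
See \citet[Chapters 3--5]{Janson1997}. Call a function of $X$ \emph{bi-invariant} if it is unchanged by $X\mapsto O_1XO_2$ for real orthogonal $O_1,O_2$. On real matrices these are the functions of the singular values.

\begin{lemma}[Polynomial representations]\label{lem:rep}
Let $V_\mu^l$ be the irreducible polynomial representation of $GL_l(\C)$ indexed by $\mu$.
\begin{enumerate}
\item $\cP(\C^{k\times l})$ is the orthogonal sum of spaces $\cP_\mu\cong V_\mu^k\otimes V_\mu^l$, over partitions with at most $\min(k,l)$ parts. The space $\cP_\mu$ contains $f_\mu=\prod_i\Delta_i^{\mu_i-\mu_{i+1}}$. The dimension of $V_\mu^l$ is $\prod_{(i,j)\in\mu}(l+j-i)$ divided by a number that does not depend on $l$.
\item If $V_\mu^k$ occurs in $V_\alpha^k\otimes V_\beta^k$, then $\sum_{j\le J}\mu_j'\le\sum_{j\le J}(\alpha_j'+\beta_j')$ for all $J$.
\item With $O$ Haar orthogonal and $\kappa$ ranging over partitions with at most $N$ parts, the zonal polynomials
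\[
\psi_\kappa(X)=\E f_\kappa(OXX^\top O^\top)\in\cP_{2\kappa}
\]
form a basis of the bi-invariant polynomials on $\C^{N\times N}$, and $\psi_\kappa(I)=1$.
\end{enumerate}
\end{lemma}
These are the Cauchy decomposition, the hook-content formula, the dominance condition for Littlewood--Richardson coefficients, and the integral formula for zonal polynomials; see \citet{GoodmanWallach2009}, \citet[Chapters I and VII]{Macdonald1995}, and \citet[Chapter XI]{FarautKoranyi1994}.

Put $\phi_\kappa=\psi_\kappa/\norm{\psi_\kappa}$ and $H_\kappa=\cW\phi_\kappa$. By the two lemmas, the $H_\kappa$ form a real orthonormal basis of $L^2(\nu_N)$.

\begin{lemma}[Exchanging columns for rows]\label{lem:swap}
Let $k+\ell\le M$ and $l\ge k$. Let $F$ be a uniformly random orthogonal projection of rank $\ell$ in $\C^M$, and let $K$ be its leading $k\times k$ block. The operators
\[
f\mapsto\E f(Y(I-F))\ \text{ on }\cP(\C^{k\times M}),\qquad
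f\mapsto\E f((I-K)Y)\ \text{ on }\cP(\C^{k\times l})
\]
both act on $\cP_\mu$ as multiplication by
\begin{equation}
\omega_\ell(\mu)=\prod_{(i,j)\in\mu}\Bigl(1-\frac{\ell}{M+j-i}\Bigr).
\end{equation}
\end{lemma}
\begin{proof}
Both operators commute with left and right unitary substitutions, so they are scalar on $\cP_\mu$ by Schur's lemma. Apply each to $f_\mu$ and evaluate at $Y=(I_k\ 0)$. This shows that both scalars equal $\E f_\mu(I-K)$. Taking the trace of the first operator identifies its scalar as $\dim V_\mu^{M-\ell}/\dim V_\mu^M=\omega_\ell(\mu)$.
\end{proof}

\section{Resampling a corner of a Gaussian matrix}\label{sec:corner}
Let $S$ be $\Xi$ with its leading $a\times a$ corner replaced by zero. For any matrix $S_0$ that vanishes on this corner, define
\[
g_\kappa(S_0)=\E H_\kappa(S_0+\Xi-S).
\]
Thus $g_\kappa(S)=\E\{H_\kappa(\Xi)\mid S\}$.

\begin{theorem}[Corner bound]\label{thm:corner}
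Let $0<\eps<1$, $c=(\eps/60)^2$, $N\ge2/c$, and $\eps N\le a\le N$. For every partition $\kappa$ with at most $N$ parts,
\begin{equation}\label{eq:corner}
\E g_\kappa(S)^2\le\prod_i\Bigl(1+\frac{c\,\kappa_i}{N}\Bigr)^{-cN}.
\end{equation}
\end{theorem}
\begin{proof}
Put $p=\lfloor\eps N/30\rfloor$ and write $N=2M+\iota$ with $\iota\in\{0,1\}$. Then $p\ge\eps N/60$, $12p\le M$, and $16p+\iota\le a$. By Lemma~\ref{lem:wick}, the left side of \eqref{eq:corner} equals $\langle\Pi\phi_\kappa,\phi_\kappa\rangle$, where the projection $\Pi$ sets the corner variables to zero. This quantity is unchanged by permuting columns and can only increase when the corner shrinks. We may therefore let $\Pi$ set to zero the first $4p$ entries of columns $j$ and $M+j$ for $j\le8p$, and of column $N$ if $\iota=1$.

\emph{Step 1: averaging over a unitary group.}
Let $X_1$ and $X_2$ be the first and second groups of $M$ columns, and let $x^0$ be the remaining column, if there is one. The change of variables $X^\pm=(X_1\pm\mathrm iX_2)/\sqrt2$ is unitary, and
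\[
XX^\top=X^+(X^-)^\top+X^-(X^+)^\top+x^0(x^0)^\top .
\]
Hence $\phi_\kappa$ is fixed by $(X^+,X^-)\mapsto(X^+U,X^-\overline U)$ for every unitary $U$. Write $Y,Y^\pm,y^0$ for the first $4p$ rows of $X,X^\pm,x^0$. Averaging over $U$ gives
\[
\langle\Pi\phi_\kappa,\phi_\kappa\rangle=\langle\Gamma\phi_\kappa,\phi_\kappa\rangle,
\qquad\Gamma=\E[R^+R^-]R^0 .
\]
Here $R^+$ substitutes $Y^+(I-F)$ for $Y^+$, $R^-$ substitutes $Y^-(I-\overline F)$ for $Y^-$, and $R^0$ sets $y^0=0$. The projection $F$ is uniform of rank $8p$ in $\C^M$. For each $F$, these three operators are commuting orthogonal projections.

The operator $\Gamma$ vanishes on terms of positive degree in $y^0$. It preserves each space
\begin{equation}\label{eq:piece}
\cP_\alpha(Y^+)\otimes\cP_\beta(Y^-)\otimes\cP(\text{last $N-4p$ rows}).
\end{equation}
Since $R^+R^-\preceq R^\pm$, Lemma~\ref{lem:swap} gives $\Gamma\preceq\min\{\omega_{8p}(\alpha),\omega_{8p}(\beta)\}I$ on this space.

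\emph{Step 2: comparison with a left multiplication.}
The group $GL_{4p}$ acts on $Y$ from the left. This action commutes with $\Gamma$ and preserves \eqref{eq:piece}. Its type $\mu$ can occur in \eqref{eq:piece} only if $V_\mu^{4p}$ occurs in $V_\alpha^{4p}\otimes V_\beta^{4p}$. Put $w(\mu)=\sum_j\mu_j'/(M+j)$. Lemma~\ref{lem:rep}(2) and summation by parts give $w(\mu)\le w(\alpha)+w(\beta)$. Because $\omega_{8p}(\alpha)\le e^{-8p\,w(\alpha)}$, and likewise for $\beta$,
\[
\min\{\omega_{8p}(\alpha),\omega_{8p}(\beta)\}\le e^{-4p\{w(\alpha)+w(\beta)\}}\le e^{-4p\,w(\mu)}\le\omega_p(\mu).
\]
For the last inequality, note that $i\le4p\le M/3$ on $\mu$. Thus $p/(M+j-i)\le2p/(M+j)\le1/2$, and $1-x\ge e^{-2x}$ on $[0,1/2]$.

Now let $F'$ be a uniform projection of rank $p$ in $\C^M$, let $K$ be its leading $4p\times4p$ block, and put $Q=(I-K)\oplus I_{N-4p}$. Write $L_Qf(X)=f(QX)$. By Lemma~\ref{lem:swap}, $\E L_Q$ acts as $\omega_p(\mu)$ on type $\mu$. Consequently $\Gamma\preceq\E L_Q$.

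\emph{Step 3: a spherical integral.}
The projection of $L_Q\psi_\kappa$ onto the bi-invariant polynomials is $X\mapsto\E_O\psi_\kappa(QOX)$. It belongs to $\cP_{2\kappa}$, so it is a multiple of $\psi_\kappa$. Evaluation at $X=I$ yields $\langle L_Q\phi_\kappa,\phi_\kappa\rangle=\psi_\kappa(Q)$.

Let $o_j^\top$ be the rows of $O$. The Cauchy--Binet formula, Hadamard's inequality, and $0\preceq Q\preceq I$ give
\[
\abs{\Delta_i(OQQ^\top O^\top)}\le\Delta_i(OQQ^*O^\top)\le\prod_{j\le i}o_j^\top Qo_j
\le\exp\Bigl\{-\sum_{j\le i}o_j^\top(K\oplus0)o_j\Bigr\}.
\]
Insert this into Lemma~\ref{lem:rep}(3) and keep only the first $p$ terms in the exponent. We obtain
\begin{equation}\label{eq:haar}
\E g_\kappa(S)^2\le\E\exp\Bigl\{-\sum_{i\le p}\kappa_i\,o_i^\top(K\oplus0)o_i\Bigr\}.
\end{equation}

\emph{Step 4: replacing Haar variables by Gaussian ones.}
Realize $F'$ as the projection onto the columns of a standard complex Gaussian $M\times p$ matrix $Z$. Then $\E[ZZ^*\mid F']=MF'$. Independently, realize $o_1,\ldots,o_p$ by Gram--Schmidt orthogonalization of standard Gaussian vectors $u_1,\ldots,u_p\in\R^N$. Since $\kappa$ is nonincreasing,
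\[
\E\Bigl[\sum_{i\le p}\kappa_iu_iu_i^\top\Bigm|o_1,\ldots,o_p\Bigr]
=\sum_{j\le p}\Bigl\{(N-j+1)\kappa_j+\sum_{j<i\le p}\kappa_i\Bigr\}o_jo_j^\top
\preceq2N\sum_{j\le p}\kappa_jo_jo_j^\top .
\]
Let $\widetilde Z$ and $\widetilde U$ be the first $4p$ rows of $Z$ and $[u_1,\ldots,u_p]$, and put $D_\kappa=\diag(\kappa_1,\ldots,\kappa_p)$. By Jensen's inequality and $2NM\le N^2$, the right side of \eqref{eq:haar} is at most
\[
\E\exp\bigl\{-N^{-2}\norm{\widetilde Z^*\widetilde UD_\kappa^{1/2}}_{\mathrm F}^2\bigr\}
=\E\det\bigl(I+N^{-2}D_\kappa^{1/2}\widetilde U^\top\widetilde UD_\kappa^{1/2}\bigr)^{-p}.
\]

For triangular $R$, expansion in minors gives $\det(I+R^\top R)\ge\prod_i(1+R_{ii}^2)$. The Bartlett decomposition of $\widetilde U^\top\widetilde U$ therefore bounds the last display by
\[
\prod_{i\le p}\E\bigl(1+N^{-2}\kappa_i\chi^2_{4p-i+1}\bigr)^{-p}.
\]
For $m>3p$ we have $\E(\chi_m^2)^{-p}=\prod_{j\le p}(m-2j)^{-1}\le p^{-p}$. For $t>0$, the function $s\mapsto(1+ts^{-1/p})^{-p}$ is increasing and concave, since its derivative is $t(s^{1/p}+t)^{-p-1}$. Hence $\E(1+t\chi_m^2)^{-p}\le(1+tp)^{-p}$, and
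\[
\E g_\kappa(S)^2\le\prod_{i\le p}\Bigl(1+\frac{p\kappa_i}{N^2}\Bigr)^{-p}
\le\prod_{i\le N}\Bigl(1+\frac{p\kappa_i}{N^2}\Bigr)^{-p^2/N}.
\]
The second inequality again uses that $\kappa$ is nonincreasing. Finally, $p/N\ge\sqrt c\ge c$, which proves \eqref{eq:corner}.
\end{proof}

Put $\Psi_D=\sum_{\abs\kappa>D}g_\kappa^2$.

\begin{corollary}[Bounded information and uniform truncation]\label{cor:corner}
Under the conditions of Theorem~\ref{thm:corner}, there are finite numbers $\delta_D$, depending only on $\eps$ and $D\ge0$, with $\delta_D\to0$ and the following properties.
\begin{enumerate}
\item Given $S$, the singular values of $\Xi$ almost surely have density $\sum_\kappa g_\kappa(S)H_\kappa$ with respect to $\nu_N$, and $\E\Psi_D(S)\le\delta_D$. In particular, their $\chi^2$-information with $S$ is at most $\delta_0$.
\item If $a<N$ and $t^2\le s(N-a)$ with $s<1$, then for every $\eta>0$,
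\[
\Pr\{\Psi_D(S+te_Ne_N^\top)>\eta^2\}\le(1-s^2)^{-1/4}\delta_D^{1/2}/\eta .
\]
\end{enumerate}
\end{corollary}
\begin{proof}
Since $(1+x/N)^N$ increases with $N$, the right side of \eqref{eq:corner} is at most $\prod_iy_{\kappa_i}$, where $y_j=(1+c^2j/2)^{-2}$. The sum of these products over all partitions is $\prod_{j\ge1}(1-y_j)^{-1}<\infty$. Let $\delta_D$ be the part of this sum with $\abs\kappa>D$. The kernel $\sum_\kappa g_\kappa H_\kappa$ is then square integrable under the product of the two marginal laws. Expansion in the basis $H_\kappa$ shows that it gives the correct joint probability to every product set. This proves (1).

The function $\Psi_D$ is invariant under rotations of the last $N-a$ rows and of the last $N-a$ columns. In (2) we may therefore replace $e_Ne_N^\top$ by $uv^\top$, with $u,v$ independent and uniform on the unit sphere in those coordinates. Let $u',v'$ be independent copies. Since $\E(u^\top u')^{2j}\le(2j-1)!!/(N-a)^j$, the likelihood ratio of $S+tuv^\top$ to $S$ has second moment
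\[
\E\exp\{t^2(u^\top u')(v^\top v')\}\le\sum_{j\ge0}\frac{\{(2j-1)!!\}^2}{(2j)!}s^{2j}=(1-s^2)^{-1/2}.
\]
Apply the Cauchy--Schwarz and Markov inequalities.
\end{proof}

\section{Trace statistics of overlapping splits}\label{sec:traces}
Let $P_k(T)=\tr\{(TT^\top)^k\}$ and define
\begin{equation}
\xi_{b,k}=\frac{(\cW P_k)(T_b)}{\sqrt{2k}\,N^k},\qquad k\ge1 .
\end{equation}
These are functions of $\sigma_b$; for example, $\xi_{b,1}=(\norm{T_b}_{\mathrm F}^2-N^2)/(\sqrt2N)$. The top-degree part of $\cW P_k$ is $P_k$, and the $P_k$ generate the bi-invariant polynomials. By induction, $H_\kappa(T_b)$ with $\abs\kappa\le D$ is therefore a polynomial of degree at most $D$ in $\xi_{b,1},\ldots,\xi_{b,D}$.

\begin{proposition}[Joint Gaussian limit]\label{prop:clt}
Under Assumption~\ref{ass:model}, fix $B$ and any $\theta\ge0$. The array $(\xi_{b,k})_{b\le B,\,k\ge1}$ converges in finite-dimensional distributions to the law $\mathcal Q_\theta$ under which the vectors $(\xi_{b,k})_{b\le B}$ are independent across $k$, with distributions
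\begin{equation}\label{eq:limit}
N\Bigl(\frac{(\theta^2/2)^k}{\sqrt{2k}}\ind_B,\ (1-\varrho_k)I_B+\varrho_k\ind_B\ind_B^\top\Bigr),
\qquad\varrho_k=2^{1-2k}.
\end{equation}
\end{proposition}
\begin{proof}
Condition on $z$ and write $T_b=\Xi_b+t_buv^\top$ with unit vectors $u,v$. Expand $P_k(X+t_buv^\top)$ in $X$. The constant term is $t_b^{2k}$, which gives the mean in \eqref{eq:limit} by \eqref{eq:tb}.

A term of degree $0<j<2k$ is $t_b^{2k-j}$ times a product of one or more strings such as $u^\top XX^\top Xv$, of total length $j$. A string of length $l$ has a coefficient tensor of norm $N^{(l-1)/2}$. By Lemma~\ref{lem:wick} and $t_b=O_p(\sqrt N)$, each such term contributes $O_p(N^{k-1/2})$ and is negligible.

It remains to treat $(\cW P_k)(\Xi_b)$. Expanding the centering projections as the identity minus a rank-one matrix again produces strings. We may thus replace $\Xi_b$ by the $A_b\times A_b^c$ block of $W$, at an $L^2$ cost of $O(N^{k-1/2})$. Deleting the $O(N^{2k-1})$ index tuples with a repeated index has the same cost. What remains is
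\[
\sum_{i\in A_b,\,j\in A_b^c}(W_{ij}^2-1)\quad(k=1),\qquad
2k\sum_{\mathfrak c}\prod_{e\in\mathfrak c}W_e\quad(k\ge2),
\]
where $\mathfrak c$ ranges over the undirected cycles of length $2k$ that alternate between $A_b$ and $A_b^c$. For $k=1$, regard an edge as a cycle on two vertices.

Distinct cycles give uncorrelated terms, and each sum has variance $(2k+o(1))N^{2k}$. By \eqref{eq:cells}, the fraction of the cycles for split $b$ that also alternate for another given split tends to $2\cdot2^{-2k}$. This gives the covariance in \eqref{eq:limit}.

A product of cycle terms has nonzero expectation only if every edge that occurs belongs to at least two of the cycles. Then every vertex belongs to at least two cycles, so the number of vertices is at most half the total length. Only the case of equality survives normalization. In that case each vertex lies in exactly two cycles, which share their edges at that vertex and hence, by connectedness, coincide. The limiting moments are thus sums over pairings, as for a Gaussian vector.
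\end{proof}
Under $\nu_N^{\otimes B}$, which makes the spectra independent and removes the spike, the same array converges to the law $\gamma$ of independent standard normal variables. By Lemma~\ref{lem:wick}, all its moments are then bounded.

\section{The limit for a fixed number of splits}\label{sec:main}
Let $Q_{n,\theta}$ be the law of $(\sigma_1,\ldots,\sigma_B)$ in the model \eqref{eq:gauss}, given the splits.

\begin{lemma}[Low-order traces are asymptotically sufficient]\label{lem:suff}
Fix $B$, $\theta<\sqrt2$, and $\delta>0$. There is $D$ such that, for all large $n$, some polynomial $J_n$ of degree at most $BD$ in $(\xi_{b,k})_{b\le B,\,k\le D}$ satisfies
\[
\norm{Q_{n,\theta}-J_n(\xi)\,\nu_N^{\otimes B}}_1\le\delta .
\]
\end{lemma}
\begin{proof}
Choose $0<\eps\le2^{-B}$ and $s<1$ with $\theta^2/2<s(1-\eps)$, and put $a=\lceil\eps N\rceil$. Let $I_0$ be the cell contained in all of $A_1,\ldots,A_B$. Let $I_b$ be the cell contained in all of them except $A_b$. The entries of $W$ indexed by $I_0\times I_b$ enter $T_b$ and no other $T_{b'}$.

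For $b=0,\ldots,B$, choose $a$ orthonormal vectors supported on $I_b$ and orthogonal to $\ind_n$ and $z$, measurably in $z$. This is possible for large $n$ by \eqref{eq:cells}. Let $U_b$ have these vectors as columns. Given $z$, the matrices $U_0^\top WU_b$, $1\le b\le B$, are independent and standard Gaussian. Let $\mathcal R$ be generated by $z$ and the Gaussian coordinates of $W$ orthogonal to these matrices.

The singular values in \eqref{eq:T} do not depend on the choice of bases. Start the two bases for split $b$ with $U_0$ and $U_b$, and end them with the normalized centered restrictions of $z$. Then
\[
T_b=\Xi_b+t_be_Ne_N^\top ,
\]
where $\Xi_b$ is standard Gaussian given $z$. Its leading corner is $U_0^\top WU_b$, and its remaining part $S_b$ is $\mathcal R$-measurable. Hence the $\sigma_b$ are conditionally independent given $\mathcal R$. Given $z$, the law of $S_b+t_be_Ne_N^\top$ is absolutely continuous with respect to that of $S$. By Corollary~\ref{cor:corner}(1), the conditional densities of the $\sigma_b$ are therefore
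\[
\pi_b=\sum_\kappa g_\kappa(S_b+t_be_Ne_N^\top)H_\kappa .
\]

Let $\pi_b^D$ be the part with $\abs\kappa\le D$, and let $\mathcal G$ be the event that $\norm{\pi_b-\pi_b^D}_{L^2(\nu_N)}\le\eta$ for all $b$. By \eqref{eq:tb} and Corollary~\ref{cor:corner}(2),
\[
\Pr(\mathcal G^c)\le B(1-s^2)^{-1/4}\delta_D^{1/2}/\eta+o(1).
\]
Put $J_n=\E[1_{\mathcal G}\bigotimes_b\pi_b^D]$, where the expectation is over $\mathcal R$. This is a polynomial of the required form. Since each $\pi_b$ has $L^1$ norm one, its error is at most $\Pr(\mathcal G^c)+(1+\eta)^B-1$. Choose $\eta$ small and then $D$ large.
\end{proof}

Let $\mathcal E_{n,B}(\theta,\theta')$ be the smallest sum of the two error probabilities over all tests between $\theta$ and $\theta'$ based on $(A_b,\sigma_b)_{b\le B}$. The squared Mahalanobis distance between $\mathcal Q_\theta$ and $\mathcal Q_{\theta'}$ is
\begin{equation}\label{eq:v}
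v_B(\theta,\theta')=\sum_{k\ge1}\frac{(\theta^{2k}-\theta'^{\,2k})^2}{4k}\,\frac{B}{B-1+2^{2k-1}},
\end{equation}
because the covariance in \eqref{eq:limit} has eigenvector $\ind_B$ with eigenvalue $1+(B-1)\varrho_k$.

\begin{theorem}[Exact limit of repeated-split CDM]\label{thm:main}
Under Assumption~\ref{ass:model}, fix $B\ge1$ and $\theta,\theta'\in[0,\sqrt2)$. The laws of $(A_b,\sigma_b)_{b\le B}$ under $\theta$ and $\theta'$ are mutually contiguous, and
\begin{equation}\label{eq:main}
\mathcal E_{n,B}(\theta,\theta')\to2\Phi\bigl(-\tfrac12\sqrt{v_B(\theta,\theta')}\bigr)>0 .
\end{equation}
\end{theorem}
\begin{proof}
Condition on the splits and let $\varphi_n\in[0,1]$ be any sequence of tests. Every subsequence has a further subsequence along which $(\varphi_n,\xi)$ converges weakly under $\nu_N^{\otimes B}$ to some $(\varphi_\infty,\xi)$ with $\xi\sim\gamma$. Put $\varphi(\xi)=\E[\varphi_\infty\mid\xi]$. We claim that, along this subsequence,
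\begin{equation}\label{eq:representation}
\int\varphi_n\,dQ_{n,\vartheta}\to\int\varphi\,d\mathcal Q_\vartheta
\qquad\text{for }\vartheta\in\{\theta,\theta'\}.
\end{equation}

Fix $\delta>0$ and take $J_n$ from Lemma~\ref{lem:suff}. Its $L^1$ norm is at most $1+\delta$, so its coefficients are bounded. Otherwise, normalizing and passing to a limit would give a nonzero polynomial that vanishes $\gamma$-almost surely. Every subsequence thus has a further one along which $J_n\to J$ coefficientwise. The moment bounds then give
\[
\limsup_n\norm{Q_{n,\vartheta}-J(\xi)\nu_N^{\otimes B}}_1\le\delta,
\qquad
\int\varphi_nJ(\xi)\,d\nu_N^{\otimes B}\to\int\varphi J\,d\gamma .
\]
Test the first relation against bounded continuous functions of finitely many coordinates of $\xi$. Proposition~\ref{prop:clt} yields $\norm{\mathcal Q_\vartheta-J\gamma}_1\le\delta$. Every limit point of the left side of \eqref{eq:representation} is therefore within $2\delta$ of the right side. Since $\delta$ is arbitrary, the claim follows.

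The series \eqref{eq:v} converges because $\theta^4,\theta'^{\,4}<4$. Hence $\mathcal Q_\theta$ and $\mathcal Q_{\theta'}$ are equivalent Gaussian measures, and the smallest error sum between them is the right side of \eqref{eq:main}. By \eqref{eq:representation}, this is a lower bound for the limit inferior of the error sum. If the left side of \eqref{eq:representation} tends to zero for one parameter, then $\varphi=0$ almost surely under both limits. This proves contiguity.

For the upper bound, apply the likelihood-ratio test of the Gaussian limit to $(\xi_{b,k})_{b\le B,\,k\le D}$. By Proposition~\ref{prop:clt}, its error sum converges to the right side of \eqref{eq:main} with the series truncated at $D$. Let $D\to\infty$.

It remains to average over the splits. The smallest error sum is the mean of the conditional ones, so bounded convergence gives \eqref{eq:main}. If events have probability tending to zero, their conditional probabilities tend to zero almost surely along a further subsequence of any subsequence. Conditional contiguity and bounded convergence thus give unconditional contiguity. Lemma~\ref{lem:gauss} transfers both conclusions to the original data.
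\end{proof}

\section{How many splits are needed}\label{sec:number}
\begin{corollary}[Two thresholds]\label{cor:threshold}
Under Assumption~\ref{ass:model}, let $B_n$ be nondecreasing and $\theta>0$. Then $\mathcal E_{n,B_n}(\theta,0)\to0$ if and only if either $\theta\ge\sqrt2$, or $\theta\ge1$ and $B_n\to\infty$.
\end{corollary}
\begin{proof}
The upper bound in the proof of Theorem~\ref{thm:main} holds for every $\theta$. We have $v_1(\theta,0)=\infty$ for $\theta\ge\sqrt2$. As $B\to\infty$, $v_B(\theta,0)$ increases to $\sum_k\theta^{4k}/(4k)$, which is infinite for $\theta\ge1$. This proves sufficiency.

If $B_n$ is bounded and $\theta<\sqrt2$, apply Theorem~\ref{thm:main}. If $\theta<1$, use the standard second-moment argument \citep{PerryEtAl2018}. Reveal the whole matrix \eqref{eq:gauss}, with independent $N(0,2)$ variables on the diagonal of $W$. Given $\norm z$, put $t^2=\theta_n^2\norm z^4/n$. For $t^2<n$, the likelihood ratio to the law of $W$ has second moment
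\[
\E\exp\{t^2(u^\top u')^2/2\}\le(1-t^2/n)^{-1/2},
\]
where $u,u'$ are independent and uniform on the unit sphere of $\R^n$. Since $t^2/n\xrightarrow{p}\theta^2$, the law under $\theta$ is contiguous to that of $W$. The law under $0$ converges to that of $W$ in total variation. No test is consistent.
\end{proof}

\begin{corollary}[Estimation]\label{cor:estimation}
Suppose Assumption~\ref{ass:model} holds.
\begin{enumerate}
\item For fixed $B$, no estimator based on $(A_b,\sigma_b)_{b\le B}$ satisfies $\widehat\lambda/\lambda\xrightarrow{p}1$ under two distinct values of $\theta\in(0,\sqrt2)$.
\item If $B_n\to\infty$, there is a sequence $k=k_n\to\infty$, with $4^k\le B_n$ for large $n$, such that
\[
\widehat\lambda=\frac{q_0}{\sqrt n}\abs{U_k}^{1/(2k)},\qquad
U_k=\frac{\sqrt{2k}}{2^k}\sum_{b\le4^k}\xi_{b,k},
\]
satisfies $\widehat\lambda/\lambda\xrightarrow{p}1$ under every $\theta>1$.
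\end{enumerate}
Both statements also hold with $\lambda$ replaced by the score oracle $s_1=\lambda\sum_j(z_j-\bar z)^2/(n-1)$.
\end{corollary}
\begin{proof}
An estimator as in (1) would give a consistent test, contrary to Theorem~\ref{thm:main}.

For fixed $k$, Proposition~\ref{prop:clt} shows that $U_k-\theta_n^{2k}$ converges to a centered normal law with variance at most $6k$. This holds along every convergent sequence $\theta_n$. By compactness and Chebyshev's inequality for the limit,
\[
\sup_{\theta_n\le k}\Pr\bigl(\abs{U_k-\theta_n^{2k}}>k\bigr)\le7/k
\]
for all large $n$. Let $k_n\to\infty$ slowly enough that this bound holds at $k=k_n$ and $4^{k_n}\le B_n$. For $\theta>1$ we then have $U_k/\theta_n^{2k}\xrightarrow{p}1$, which proves (2). The last assertion follows from $s_1/\lambda\xrightarrow{p}1$.
\end{proof}

\begin{corollary}[Number of splits for a given error]\label{cor:number}
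Under Assumption~\ref{ass:model}, fix $1<\theta<\sqrt2$. Let $B(\delta)$ be the smallest $B$ with $\lim_n\mathcal E_{n,B}(\theta,0)\le\delta$. As $\delta\to0$,
\[
B(\delta)\asymp\bigl\{\log(1/\delta)\,\log\log(1/\delta)\bigr\}^{1/(2\log_2\theta)},
\]
with constants depending only on $\theta$.
\end{corollary}
\begin{proof}
The last factor in \eqref{eq:v} lies between $\frac12\min(1,B\varrho_k)$ and $\min(1,B\varrho_k)$. Since $1<\theta^4<4$, the series is of the order of its term at $k=\lceil\log_4B\rceil$. Thus $v_B(\theta,0)\asymp B^{2\log_2\theta}/\log B$ for $B\ge2$. The condition $2\Phi(-\sqrt v/2)\le\delta$ holds exactly when $v$ is at least a number of order $\log(1/\delta)$. Solve for $B$.
\end{proof}
For example, at $\theta=1.2$ the limit in \eqref{eq:main}, with $\theta'=0$, is approximately $0.76$, $0.60$, and $0.41$ for $B=1$, $10$, and $100$. These are values of the formula, not simulation results.

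\section{Discussion}\label{sec:discussion}
Formula \eqref{eq:v} explains the two thresholds. A given cycle of length $2k$ alternates for one random split with probability about $2^{1-2k}$. A collection of $B$ spectra therefore sees most short cycles but very few cycles much longer than $\log_2B$. The detection threshold depends on arbitrarily long cycles, so no fixed $B$ changes it. Lemma~\ref{lem:suff} shows that the fine structure of the spectra offers no way around this.

The lower bound covers averages, medians, maxima, votes, and every other combination of the CDM singular values. It also applies to any larger model that contains the Gaussian one, including the independent-factor sub-Gaussian model when its tail constant admits normal factors.

Several restrictions remain. The positive results use a known $q_0$ and Gaussian factors. The growth condition on the bulk enters only through Lemma~\ref{lem:gauss}, but we have not removed it. The constant in Theorem~\ref{thm:corner} is far from sharp, so we make no claim about accuracy at moderate $n$. We do not treat several spikes or deliberately dependent splits. Nor do we treat procedures that align singular vectors across splits; the theory of inhomogeneous noise \citep{GuionnetEtAl2022} suggests that they can do better with fixed $B$.

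\section{Conclusion}\label{sec:conclusion}
In the Gaussian one-spike regime of Assumption~\ref{ass:model}, the singular values from a fixed number of random splits have the same detection threshold as those from one split, namely $\lambda\sqrt n/q_0=\sqrt2$. Repetition lowers the testing error by the exact amount given in \eqref{eq:main}. It lowers the threshold, to $1$, precisely when the number of splits diverges.

\end{document}
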